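# Optimal Bounds and Composition for Information Leakage Envelopes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The *PML envelope* of Saeidian, Pinzón, and Palamidessi is the smallest bound on pointwise maximal leakage (PML) that fails with probability at most $\delta$ after every post-processing. Its known upper and lower bounds can be arbitrarily far apart. We first compute the envelope exactly by linear programming. We then find its largest and smallest possible values given the distribution of the leakage. These differ by at most one bit, and this constant is sharp for every $\delta$. Next, we prove an optimal adaptive composition theorem: the leakage parameters add up to a correction that we determine exactly, and the correction cannot be dropped. As applications, we obtain the envelope of randomized response for every prior, which proves a conjecture of the above authors, and we show that on infinite alphabets the envelope is finite exactly when maximal leakage is finite.

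## I. Introduction

A simple way to weaken a worst-case privacy guarantee is to let it fail with a small probability. For *differential privacy* (DP) [2], the resulting definition does not survive post-processing [3]. The same happens for *pointwise maximal leakage* (PML) [4], which measures what an outcome $y$ reveals about a secret $X$ by
$$\ell(y)=\log\max_x\frac{P_{Y|X=x}(y)}{P_Y(y)}.$$
By merging rare, revealing outcomes with common ones, an adversary can make a large leakage more likely.

Saeidian, Pinzón, and Palamidessi [1] addressed this with the *PML envelope* $\varepsilon_c(\delta)$, the smallest $\varepsilon\ge0$ such that $\mathbb P\{\ell(Z)>\varepsilon\}\le\delta$ for every post-processing $Z$ of $Y$. Their general estimate [1, Thm. 3] is
$$\varepsilon_c(\delta)\le\min\Big\{\mathcal L(X\to Y)+\log\frac1\delta,\ \max_y\ell(y)\Big\},\tag{1}$$
where $\mathcal L(X\to Y)=\log\mathbb E[e^{\ell(Y)}]$ is the *maximal leakage* [5]. They obtained lower bounds from $Z=Y$ and from binary $Z$. Both (1) and these lower bounds can miss the envelope by an unbounded amount (Example 2). This leaves three questions, the last two of which are posed in [1]:

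(i) How precisely does the distribution of $\ell(Y)$ determine the envelope?

(ii) How do envelope guarantees compose?

(iii) Is the lower bound in [1, Thm. 5] for randomized response exact?

### A. Contributions

We begin by expressing the envelope through a linear program and its dual (Theorem 1).

Our main result, Theorem 2, answers question (i). Let $\varepsilon^+(\delta)$ be the logarithm of the average of $e^{\ell(Y)}$ over its upper tail of probability $\delta$. This quantity never exceeds the right side of (1), and every mechanism satisfies
$$\max\Big\{\varepsilon^+(\delta)-\log2,\ \frac{1-\delta}{2-\delta}\,\varepsilon^+(\delta)\Big\}\ \le\ \varepsilon_c(\delta)\ \le\ \varepsilon^+(\delta).$$
More precisely, for every leakage distribution we give the exact maximum and minimum of $\varepsilon_c(\delta)$.

Theorem 3 answers question (ii). It gives the exact worst-case envelope of $n$ adaptively chosen mechanisms with guarantees $(\varepsilon_i,\delta_i)$. At failure probability $\prod_i(1+\delta_i)-1$, the envelope is at most $\sum_i\varepsilon_i+\log 2$, regardless of $n$. The familiar rule $(\sum_i\varepsilon_i,\sum_i\delta_i)$ is false.

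Finally, we give three applications. Theorem 4 computes the envelope of randomized response for all priors and answers question (iii) affirmatively. Theorem 5 determines the envelope of many independent repetitions up to an exponentially small error. Theorem 6 extends the one-bit estimate to infinite alphabets.

## II. Background

### A. Notation

Logarithms are natural, so one bit means $\log2$. We write $(a)_+=\max\{a,0\}$ and $[k]=\{1,\dots,k\}$. Except in Section VI-C and Appendix C, alphabets are finite and symbols of probability zero are discarded. A function on $\mathcal Y$ is treated as a random variable under $P_Y$, and $\mathbb E[f;\mathcal A]=\mathbb E[f\mathbf 1_{\mathcal A}]$. A *post-processing* is a finite-valued $Z$ such that $X-Y-Z$ is a Markov chain. Throughout, $\delta\in(0,1)$.

### B. Pointwise Maximal Leakage

Define
$$r_x(y)=\frac{P_{Y|X=x}(y)}{P_Y(y)},\qquad L(y)=\max_x r_x(y)=e^{\ell(y)}.$$
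These likelihood ratios satisfy
$$r_x\ge0,\qquad \mathbb E[r_x]=1,\qquad \sum_xP_X(x)\,r_x\equiv1.\tag{2}$$
Conversely, any $P_X$, $P_Y$, and functions satisfying (2) specify a joint distribution. By (2), we have $L\ge1$, and every $r_x$ equals $1$ on $\{L=1\}$.

For an outcome $z$ of a post-processing, put $u_z(y)=P_{Z|Y=y}(z)$. Then
$$e^{\ell(z)}=\max_x\frac{\mathbb E[u_zr_x]}{\mathbb E[u_z]}.\tag{3}$$
In particular, the envelope depends only on $P_Y$ and the set of functions $\{r_x\}$.

### C. The PML Envelope

We use the representation [1, Thm. 2]
$$\varepsilon_c(\delta)=\sup_Z\bar\varepsilon_Z(\delta),\qquad \bar\varepsilon_Z(\delta)=\max_{\mathcal A:\,P_Z(\mathcal A)\ge\delta}\ \min_{z\in\mathcal A}\ell(z).\tag{4}$$
We recall the reason, which also applies to infinite $\mathcal X$ and $\mathcal Y$. For every $Z$, the outcomes leaking more than $\bar\varepsilon_Z(\delta)$ have probability below $\delta$, which gives "$\le$". For "$\ge$", take a maximizing $\mathcal A$ and redirect every other outcome, with probability $\eta>0$, to a fixed element of $\mathcal A$. Then $\mathcal A$ has probability strictly above $\delta$, and its leakages converge to their original values as $\eta\to0$.

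### D. Conditional Value-at-Risk

For $M:\mathcal Y\to[0,\infty)$, the upper-tail average, or *conditional value-at-risk* [6], is
$$\mathrm{CVaR}_\delta(M)=\frac1\delta\max\big\{\mathbb E[wM]:\ 0\le w\le1,\ \mathbb E[w]=\delta\big\}.\tag{5}$$
An optimal $w$ selects outcomes in decreasing order of $M$, and it can be chosen as a function of $M$. Since $wM\le ws+(M-s)_+$, every real $s$ satisfies
$$\mathrm{CVaR}_\delta(M)\le s+\frac{\mathbb E[(M-s)_+]}{\delta},\tag{6}$$
with equality when $\mathbb P\{M>s\}\le\delta\le\mathbb P\{M\ge s\}$. Taking $w\equiv\delta$ shows that $\mathrm{CVaR}_\delta(M)\ge\mathbb E[M]$.

## III. Computing the PML Envelope

An adversary loses nothing by labeling each revealing outcome with the secret value that it favors. This is the reduction to direct recommendations used in Bayesian persuasion [7].

**Definition 1.** For $t\ge0$, a *$t$-scheme* is a family of functions $w_x:\mathcal Y\to[0,1]$, $x\in\mathcal X$, such that
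$$\sum_xw_x\le1\qquad\text{and}\qquad\mathbb E[w_x(r_x-t)]\ge0\quad\text{for all }x.$$
Its *mass* is $\sum_x\mathbb E[w_x]$. Let $D(t)$ be the largest mass of a $t$-scheme.

Computing $D(t)$ is a linear program with $|\mathcal X||\mathcal Y|$ variables. Schemes can be scaled down, so a $t$-scheme of mass $\delta$ exists exactly when $D(t)\ge\delta$.

**Theorem 1.** *We have $\varepsilon_c(\delta)=\log\max\{t:D(t)\ge\delta\}$, and*
$$D(t)=\min_{\lambda\in[0,\infty)^{\mathcal X}}\mathbb E\Big[\max_x\big(1+\lambda_x(r_x-t)\big)_+\Big].\tag{7}$$
*The supremum in (4) is attained by a post-processing with at most $|\mathcal X|+1$ outcomes.*

*Proof.* Suppose that $P_Z(\mathcal A)\ge\delta$ and $e^{\ell(z)}\ge t$ on $\mathcal A$. Let $x(z)$ be a maximizer in (3). Then $\mathbb E[u_z(r_{x(z)}-t)]\ge0$ for $z\in\mathcal A$, so
$$w_x=\frac{\delta}{P_Z(\mathcal A)}\sum_{z\in\mathcal A:\,x(z)=x}u_z$$
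is a $t$-scheme of mass $\delta$.

Conversely, given such a scheme, let $Z=x$ with probability $w_x(Y)$, and let $Z=\bot$ with the remaining probability. By (3), every outcome $z\neq\bot$ has $e^{\ell(z)}\ge t$, and these outcomes have total probability $\delta$.

Thus $e^{\varepsilon_c(\delta)}$ is the supremum of all $t$ admitting a scheme of mass $\delta$. The feasible pairs $(t,w)$ form a closed set on which $t\le\max L$, so the supremum is attained.

Finally, linear programming duality gives
$$D(t)=\min_{\lambda\ge0}\ \max_{w_x\ge0,\ \sum_xw_x\le1}\mathbb E\Big[\sum_xw_x\big(1+\lambda_x(r_x-t)\big)\Big].$$
Maximizing separately at each $y$ yields (7). ∎

We draw three consequences. The first is our tool for upper bounds.

**Lemma 1.** Let $t=e^{\varepsilon_c(\delta)}$ and $\mathcal X_t=\{x:\max_yr_x(y)\ge t\}$. Then $\mathcal X_t$ is nonempty. If $M\ge r_x$ for all $x\in\mathcal X_t$, then $t\le\mathrm{CVaR}_\delta(M)$.

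*Proof.* Take a $t$-scheme of mass $\delta$. For $x\notin\mathcal X_t$, the function $r_x-t$ is negative everywhere, so $w_x=0$. Hence $\mathcal X_t\ne\emptyset$. Summing the constraints gives $t\delta\le\mathbb E[M\sum_xw_x]\le\delta\,\mathrm{CVaR}_\delta(M)$. ∎

The second gives a condition for equality.

**Lemma 2.** Suppose an $\mathcal X$-valued post-processing $\hat X$ satisfies $r_{\hat X}(Y)=L(Y)$ almost surely and is independent of $L(Y)$. Then $e^{\varepsilon_c(\delta)}=\mathrm{CVaR}_\delta(L)$ for all $\delta$.

*Proof.* Let $t=\mathrm{CVaR}_\delta(L)$, and let $w$ be a function of $L$ attaining (5). Set $w_x(y)=w(y)P_{\hat X|Y=y}(x)$. The assumptions give
$$\mathbb E[w_x(r_x-t)]=\mathbb P\{\hat X=x\}\,\mathbb E[w(L-t)]=0.$$
This is a $t$-scheme of mass $\delta$. Lemma 1 gives the reverse inequality. ∎

The third is our tool for lower bounds. It dilutes a set of revealing outcomes with other outcomes, generalizing the splitting used for randomized response in [1, Thm. 5].

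**Lemma 3.** Let $\mathcal A\subseteq\mathcal Y$ be nonempty. Suppose $f:\mathcal Y\to[0,1]$ vanishes on $\mathcal A$ and $P_Y(\mathcal A)+\mathbb E[f]=\delta$. Then
$$e^{\varepsilon_c(\delta)}\ge\min\Big\{\min_{y\in\mathcal A}L(y),\ \frac{\mathbb E[L;\mathcal A]+\min_x\mathbb E[fr_x]}{\delta}\Big\}.$$

*Proof.* Let $t$ be the right side and $F=\min_x\mathbb E[fr_x]$. Partition $\mathcal A$ into possibly empty sets $\mathcal A_x$ on which $r_x=L$. Put $\sigma_x=\mathbb E[L-t;\mathcal A_x]\ge0$ and $\sigma=\sum_x\sigma_x$. Choose a probability vector $\pi$ with $\sigma_x=\pi_x\sigma$, and define
$$w_x=\mathbf 1_{\mathcal A_x}+\pi_xf.$$
Then $\sum_xw_x=\mathbf 1_{\mathcal A}+f\le1$, the mass is $\delta$, and
$$\mathbb E[w_x(r_x-t)]\ge\pi_x\big(\sigma+F-t\,\mathbb E[f]\big)=\pi_x\big(\mathbb E[L;\mathcal A]+F-t\delta\big)\ge0.$$
The claim follows from Theorem 1. ∎

## IV. Optimal Bounds on the PML Envelope

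Theorem 1 uses the entire mechanism. We now ask what can be said from the distribution of the leakage alone. The key step is that an envelope guarantee limits the expected size of a violation, in addition to its probability. For $\varepsilon\ge0$, define
$$\gamma(\varepsilon,\delta)=\delta\min\Big\{1,\ \frac{1-e^{-\varepsilon}}{1-\delta}\Big\}.\tag{8}$$

**Lemma 4.** If $\varepsilon_c(\delta)\le\varepsilon$, then $\mathbb E[(e^{-\varepsilon}L-1)_+]\le\gamma(\varepsilon,\delta)$.

*Proof.* Put $t=e^\varepsilon$, $\mathcal A=\{L>t\}$, $\mu=P_Y(\mathcal A)$, and $S=\mathbb E[L;\mathcal A]$. We may assume $\mu>0$. Taking $Z=Y$ in (4) shows that $\mu<\delta$.

Every $x$ satisfies $\mathbb E[r_x;\mathcal A^c]\ge(1-S)_+$. Apply Lemma 3 with $f=\frac{\delta-\mu}{1-\mu}\mathbf 1_{\mathcal A^c}$. Since $\min_{\mathcal A}L>t$, we obtain
$$S+\frac{\delta-\mu}{1-\mu}(1-S)_+\le t\delta.$$
In particular, $S\le t\delta$. Replacing $(1-S)_+$ by $1-S$ and rearranging gives
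$$\delta+\frac{1-\delta}{1-\mu}(S-\mu)\le t\delta,\qquad\text{so}\qquad S-\mu\le\frac{\delta(t-1)}{1-\delta}.$$
Both upper bounds apply to $\mathbb E[(L-t)_+]=S-t\mu$. Divide by $t$. ∎

We now define the two extreme values of the envelope. The upper one is
$$\varepsilon^+(\delta)=\log\mathrm{CVaR}_\delta(L).$$
For the lower one, given $t\ge1$, put
$$\mu=\mathbb P\{L>t\},\quad S=\mathbb E[L;L>t],\quad\nu=\mathbb P\{L=1\},\quad c=\frac{(1-\nu-S)_+}{1-\nu-\mu},$$
with $0/0=0$. Since $S\ge\mu$, we have $c\in[0,1]$. Call $t$ *admissible* if $\mu<\delta$ and
$$S+\min\{\delta-\mu,\nu\}+c\,(\delta-\mu-\nu)_+\le t\delta.\tag{9}$$
Every $t\ge\max L$ is admissible. As $\mu$ and $S$ are right-continuous step functions of $t$, there is a least admissible $t$. Let $\varepsilon^-(\delta)$ be its logarithm.

**Theorem 2.**

*(i) Every joint distribution satisfies $\varepsilon^-(\delta)\le\varepsilon_c(\delta)\le\varepsilon^+(\delta)$.*

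*(ii) Fix any finitely supported distribution on $[0,\infty)$. Among the joint distributions for which $\ell(Y)$ has this distribution, there is one with $\varepsilon_c(\delta)=\varepsilon^+(\delta)$ for all $\delta$. For each $\delta$, there is also one with $\varepsilon_c(\delta)=\varepsilon^-(\delta)$. Both can be chosen with rational prior probabilities.*

*(iii) Writing $\varepsilon^\pm=\varepsilon^\pm(\delta)$, we have*
$$\varepsilon^+-\varepsilon^-\le\log\Big(1+\frac{\gamma(\varepsilon^-,\delta)}{\delta}\Big)\le\min\Big\{\log2,\ \frac{\varepsilon^-}{1-\delta}\Big\}.\tag{10}$$

*Proof.* (i) The upper bound is Lemma 1 with $M=L$.

For the lower bound, we show that $t=e^{\varepsilon_c(\delta)}$ is admissible. As in Lemma 4, $\mu<\delta$, and we may assume $\mu>0$. Let $\mathcal A=\{L>t\}$ and $\mathcal B=\{1<L\le t\}$. Every $r_x$ equals $1$ on $\{L=1\}$, so
$$\mathbb E[r_x;\mathcal B]\ge(1-\nu-S)_+=c\,P_Y(\mathcal B).$$
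Let $f$ vanish on $\mathcal A$ and be constant on each of $\{L=1\}$ and $\mathcal B$, with
$$\mathbb E[f;L=1]=\min\{\delta-\mu,\nu\},\qquad\mathbb E[f;\mathcal B]=(\delta-\mu-\nu)_+.$$
Then $0\le f\le1$ and $\mu+\mathbb E[f]=\delta$. Moreover, $S+\min_x\mathbb E[fr_x]$ is at least the left side of (9). Since $\min_{\mathcal A}L>t$, Lemma 3 yields (9).

(ii) See Appendix A.

(iii) Both $\varepsilon^+$ and $\varepsilon^-$ depend only on the distribution of $L$. By (ii), we may therefore assume $\varepsilon_c(\delta)=\varepsilon^-$. Lemma 4 and (6) with $s=e^{\varepsilon^-}$ give the first inequality. The second follows from (8), using $\log(1+a)\le a$ and $1-e^{-a}\le a$. ∎

The next example shows that the first inequality in (10) is sharp for every $\delta$ and every positive value of $\varepsilon^-$.

*Example 1.* Fix $\varepsilon>0$, $t=e^\varepsilon$, and $0<g<\gamma(\varepsilon,\delta)$. Let
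$$L=\begin{cases}t&\text{with probability }1-\mu,\\ t(1+g/\mu)&\text{with probability }\mu.\end{cases}\tag{11}$$
Here $\nu=0$ and $S=t(g+\mu)$. As $\mu\to0$, the left side of (9) tends to
$$tg+\delta(1-tg)_+=\max\{tg,\ \delta+(1-\delta)tg\}<t\delta.$$
So $t$ is admissible for small $\mu$. No smaller threshold is admissible, because $L\ge t$. Hence $\varepsilon^-(\delta)=\varepsilon$, while the equality case of (6) gives $\varepsilon^+(\delta)=\varepsilon+\log(1+g/\delta)$. Now let $g\uparrow\gamma(\varepsilon,\delta)$. When $\varepsilon\ge\log(1/\delta)$, the gap tends to $\log2$.

Let us compare Theorem 2 with (1). The two terms of (1) follow from (6) by choosing $s=0$ and $s=\max L$. The choice $s=1$ already improves the first term strictly, for every mechanism. Together with $\mathrm{CVaR}_\delta(L)\ge\mathbb E[L]$, it gives the following.

**Corollary 1.** With $\mathcal L=\mathcal L(X\to Y)$, for all $\delta\in(0,1)$,
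$$\mathcal L-\log2\ \le\ \varepsilon_c(\delta)\ \le\ \log\Big(1+\frac{e^{\mathcal L}-1}{\delta}\Big).$$

Thus no choice of failure probability brings the envelope more than one bit below maximal leakage.

*Example 2.* Let $X$ be uniform on $[k]$. Let $Y=X$ with probability $\eta\in(0,\delta)$, and let $Y$ be an erasure symbol otherwise. Lemma 2 applies with $\hat X=Y$ when $X$ is revealed and $\hat X$ uniform otherwise. Hence
$$\varepsilon_c(\delta)=\log\big(1+\eta(k-1)/\delta\big).$$
If $k\ge2/\delta$ and $\eta=\delta/(k-1)$, the envelope is $\log2$, whereas (1) gives $\log(1+1/\delta)$. If $\eta=\delta/2$, the envelope is $\log\frac{k+1}2$. The lower bounds of [1] are then at most $\log(1/\delta)$ for every $k$, since $\bar\varepsilon_Y(\delta)=0$ and an event of probability at least $\delta$ leaks at most $\log(1/\delta)$.

## V. Adaptive Composition

An analyst first draws coins $Y_0$ independently of $X$. In round $i\in[n]$, the analyst uses the history $H_{i-1}=(Y_0,\dots,Y_{i-1})$ to choose a mechanism, which releases $Y_i$. We say that the interaction has *parameters* $(\varepsilon_i,\delta_i)_{i\in[n]}$ if, for every $i$ and every history $h$, the envelope of $P_{XY_i|H_{i-1}=h}$ at $\delta_i$ is at most $\varepsilon_i$. Each round is thus assessed under the current posterior.

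**Theorem 3.** *Let $\varepsilon_i>0$, $\delta_i\in(0,1)$, and $\gamma_i=\gamma(\varepsilon_i,\delta_i)$. For every interaction with these parameters and every $\delta\in(0,1)$, the envelope of $P_{XH_n}$ satisfies*
$$\varepsilon_c(\delta)\le\sum_{i=1}^n\varepsilon_i+\log\Big(1+\frac{\prod_{i=1}^n(1+\gamma_i)-1}{\delta}\Big).\tag{12}$$
*For all values of the parameters and of $\delta$, the right side is the supremum of $\varepsilon_c(\delta)$ over such interactions, even if $X$ is required to be uniform.*

*Proof.* Let
$$L_i=\max_x\frac{P_{X|H_i}(x)}{P_{X|H_{i-1}}(x)},\qquad M_i=\max\{1,e^{-\varepsilon_i}L_i\},$$
where $x$ ranges over the support of $P_{X|H_{i-1}}$. Lemma 4, applied conditionally, gives $\mathbb E[M_i\mid H_{i-1}]\le1+\gamma_i$. Therefore $\mathbb E[\prod_iM_i]\le\prod_i(1+\gamma_i)$.

Put $\tau=\exp(\sum_i\varepsilon_i)$. The posterior ratios telescope and $P_{X|H_0}=P_X$, so $L=e^{\ell(H_n)}$ satisfies $L\le\prod_iL_i\le\tau\prod_iM_i$. Since $\prod_iM_i\ge1$,
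$$\mathbb E[(L-\tau)_+]\le\tau\,\mathbb E\Big[\prod_iM_i-1\Big]\le\tau\Big(\prod_i(1+\gamma_i)-1\Big).$$
Theorem 2(i) and (6) with $s=\tau$ yield (12). Optimality is proved in Appendix B. ∎

Three consequences are worth noting. First, since $\gamma_i\le\delta_i$,
$$\varepsilon_c(\delta)\le\sum_i\varepsilon_i+\log2\qquad\text{whenever}\qquad\prod_i(1+\delta_i)-1\le\delta<1.$$
The extra bit is paid once for the whole interaction.

Second, the logarithmic term in (12) is always positive. Hence the threshold $\sum_i\varepsilon_i$ cannot be guaranteed at any $\delta<1$.

Third, the case $n=1$ shows that a public random choice among mechanisms with a common guarantee can cost up to one bit. Envelope guarantees therefore do not satisfy the convexity axiom of Kifer and Lin [8].

## VI. Applications

### A. Randomized Response Mechanism

Let $\mathcal X=\mathcal Y=[k]$ and $\varepsilon_r>0$. Randomized response outputs the secret with probability $\alpha=e^{\varepsilon_r}/(e^{\varepsilon_r}+k-1)$, and each other symbol with probability $\beta=1/(e^{\varepsilon_r}+k-1)$. Order the prior probabilities as $p_1\le\dots\le p_k$, and put
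$$q_j=P_Y(j)=\beta+(\alpha-\beta)p_j.$$
Define $N\in[k]$ and $\theta\in(0,1]$ by $\delta=\sum_{j<N}q_j+\theta q_N$. For $1\le m<N$, let
$$G_m=\frac{m\alpha+(N-1-m+\theta)\beta}{\delta}.$$

**Theorem 4.**

*(i) For every prior and every $\delta\in(0,1)$,*
$$\varepsilon_c(\delta)=\log\max\Big\{\frac\alpha{q_N},\ \max_{1\le m<N}\min\Big\{\frac\alpha{q_m},G_m\Big\}\Big\},\tag{13}$$
*where the inner maximum is omitted if $N=1$.*

*(ii) If $N\ge2$ and $\big((N-2)\alpha+\beta\big)p_N\le\alpha\sum_{j<N}p_j+\beta$, then*
$$\varepsilon_c(\delta)=\log\max\Big\{\frac\alpha{q_N},\ \min\Big\{\frac\alpha{q_{N-1}},G_{N-1}\Big\}\Big\}.\tag{14}$$

*Proof.* (i) We have $L(j)=\alpha/q_j$, so $\bar\varepsilon_Y(\delta)=\log(\alpha/q_N)$. For $m<N$, apply Lemma 3 with $\mathcal A=[m]$ and $f=\mathbf 1_{\{m+1,\dots,N-1\}}+\theta\mathbf 1_{\{N\}}$. Here $\mathbb E[L;\mathcal A]=m\alpha$, and $\mathbb E[fr_x]\ge(N-1-m+\theta)\beta$ for all $x$. This proves "$\ge$".

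Conversely, suppose $t=e^{\varepsilon_c(\delta)}>\alpha/q_N$. Since $\beta\le q_j\le\alpha$, we have $\max_yr_x(y)=\alpha/q_x$. Thus the set $\mathcal X_t$ in Lemma 1 is $[m]$ for some $1\le m<N$, and $t\le\alpha/q_m$. Let $M(y)=\alpha/q_y$ for $y\le m$ and $M(y)=\beta/q_y$ for $y>m$. Then $M\ge r_x$ for all $x\le m$. As $M$ is non-increasing, $\mathrm{CVaR}_\delta(M)=G_m$. Lemma 1 gives $t\le G_m$.

(ii) Substituting $q_j=\beta+(\alpha-\beta)p_j$ turns the assumption into
$$\big((N-2)\alpha+\beta\big)q_N\le\alpha\sum_{j<N}q_j.$$
Adding $\theta\beta q_N\le\theta\alpha q_N$ gives $G_{N-2}\le\alpha/q_N$ when $N\ge3$. Since $G_m$ increases with $m$, the terms with $m\le N-2$ can be removed from (13). ∎

The assumption in (ii) is that of [1, Thm. 5(iii)], and (14) is the three-piece lower bound $h_\delta(\theta)$ given there. Its breakpoints $\theta_1$ and $\theta_2$ are the values at which $G_{N-1}$, a decreasing function of $\theta$, crosses $\alpha/q_{N-1}$ and $\alpha/q_N$. Part (ii) therefore proves the conjecture of [1] that $h_\delta$ equals the envelope.

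*Example 3.* For other priors, the additional terms in (13) matter. Take $k=4$, $e^{\varepsilon_r}=7$, $P_X=(0.05,0.05,0.45,0.45)$, and $\delta=0.667$. Then $P_Y=(0.13,0.13,0.37,0.37)$, $N=4$, and $\theta=0.1$. The maximum in (13) occurs at $m=2$ and equals $1.51/0.667\approx2.26$. The maximum in (14) is only $0.7/0.37\approx1.89$.

### B. Independent Repetitions

When a mechanism is applied to $n$ independent secrets, the leakage concentrates around $n\,\mathbb E[\ell(Y)]$. The envelope grows at a strictly larger rate unless $\ell(Y)$ is constant.

**Theorem 5.** *Suppose $\ell(Y)$ is not constant. Let $\mathcal L=\mathcal L(X\to Y)$ and $\rho=\mathbb E[\sqrt L]/\sqrt{\mathbb E[L]}<1$. The envelope $\varepsilon_c^{(n)}$ of $n$ independent copies of $(X,Y)$ satisfies*
$$1-\frac{\rho^n}{\sqrt\delta}\ \le\ \exp\Big(\varepsilon_c^{(n)}(\delta)-n\mathcal L-\log\frac1\delta\Big)\ \le\ 1.$$

*Proof.* The exponentiated leakage $L^{(n)}$ is a product of $n$ independent copies of $L$. Let $t=\exp\varepsilon_c^{(n)}(\delta)$. By (1), $t\le e^{n\mathcal L}/\delta$, which is the upper bound. The proof of Theorem 2(i) shows that $t$ is admissible, so
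$$t\delta\ge\mathbb E\big[L^{(n)};L^{(n)}>t\big]\ge e^{n\mathcal L}-\sqrt t\;\mathbb E\big[\sqrt{L^{(n)}}\big]\ge e^{n\mathcal L}\Big(1-\frac{\rho^n}{\sqrt\delta}\Big).\qquad∎$$

### C. Infinite Alphabets and the Gaussian Mechanism

Let $\mathcal X$ and $\mathcal Y$ be standard Borel spaces, and suppose $P_{XY}$ has a density $r_x(y)$ with respect to $P_X\times P_Y$. Maxima over $x$ become essential suprema under $P_X$ [9], and the maximum in (5) becomes a supremum. Post-processings remain finite-valued.

**Theorem 6.** *In this setting, $\varepsilon_c(\delta)\le\varepsilon^+(\delta)\le\varepsilon_c(\delta)+\log2$. In particular, for each $\delta\in(0,1)$, the envelope is finite if and only if $\mathcal L(X\to Y)=\log\mathbb E[L]$ is finite.*

*Proof.* See Appendix C. ∎

Gaussian noise added to an unbounded secret gives an infinite envelope. This can be seen directly, using only deterministic post-processings.

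*Example 4.* Let $X$ be real-valued with unbounded support, and let $Y=X+W$ with independent $W\sim\mathcal N(0,1)$. Fix $K\ge1$. Choose support points $x_1,\dots,x_K$ so that the intervals $[x_j-2,x_j+2]$ are disjoint and each has $P_Y$-probability at most $\delta/K$. Since $P_Y$ has no atoms, these intervals can be enlarged to disjoint sets $\mathcal E_j$ of probability exactly $\delta/K$.

Let $Z=j$ on $\mathcal E_j$ and $Z=0$ elsewhere. The event $|X-x_j|<1$ has positive probability, and on it $P_{Y|X}(\mathcal E_j)\ge\mathbb P\{|W|\le1\}>1/2$. Hence
$$\bar\varepsilon_Z(\delta)\ge\log\frac{K}{2\delta},$$
which is unbounded in $K$.

## VII. Other Related Works

Saeidian et al. [4] studied composition for $\varepsilon$-PML and for two relaxations that differ from the envelope. In our notation, their event-based leakage, used as a lower bound in [1], is $\log\max_x\mathrm{CVaR}_\delta(r_x)$. Our upper bound moves the maximum inside the tail average. Theorem 3 plays the role for the envelope that the optimal composition theorem of Kairouz, Oh, and Viswanath [10] plays for DP.

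Saeidian [11, Thm. 2] states that, for a Gaussian secret with sufficiently small variance and $\delta<1/2$, the envelope of the Gaussian mechanism over deterministic post-processings is $\log(2/\delta)$. The argument there takes the revealing cells to be intervals. Example 4 uses other cells and shows that the statement does not hold over all measurable post-processings.

Several of our tools come from other fields. Formula (6) is due to Rockafellar and Uryasev [6]. Restricting (7) to equal multipliers gives the buffered probability of exceedance of $L$ [12]. Pooling favorable and unfavorable evidence until a posterior reaches a threshold is the basic idea of Kamenica and Gentzkow [7], and Aybas and Turkel [13] analyze games with several such thresholds. In those games the sender may choose an arbitrary experiment on the state, subject in [13] to a limit on the number of messages. Our adversary can only process $Y$.

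## VIII. Conclusions and Future Work

Although the PML envelope is defined through all post-processings, the leakage distribution of the original mechanism determines it to within one bit. We found the exact extreme values, and the same dilution argument led to an optimal composition theorem and to the envelope of randomized response.

Our extremal constructions are free to choose the secret alphabet, and the one for composition uses the analyst's public coins. It remains to determine how much (10) and (12) improve for a fixed small alphabet, or for composition without such coins.

## Appendix A: Proof of Theorem 2(ii)

Let $V\ge1$ have the prescribed distribution of $e^{\ell(Y)}$, and fix an integer $k\ge\max\{2,\max V\}$. In both constructions $Y=(V,J)$, where $J$ is uniform on $[k]$ and independent of $V$. We specify likelihood ratios and a prior satisfying (2).

**Upper endpoint.** For $j\in[k]$, let
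$$R_j=\begin{cases}V&\text{if }J=j,\\ (k-V)/(k-1)&\text{if }J\ne j.\end{cases}$$
For fixed $V$, averaging over either $J$ or $j$ gives $1$. So (2) holds with the uniform prior on $[k]$. Moreover, $L=R_J=V$. Lemma 2 with $\hat X=J$ gives $\varepsilon_c=\varepsilon^+$.

**Lower endpoint.** Let $t=e^{\varepsilon^-(\delta)}$, with $\mu,S,\nu,c$ as in (9). By Theorem 2(i), it suffices to achieve $\varepsilon_c(\delta)\le\log t$. If $\mu=0$, the preceding construction does so, because $L\le t$.

Assume $\mu>0$. Then $t>1$: at $t=1$ we would have $\nu=1-\mu$, and (9) would read $S\le\mu$, which is false.

Since $S/k\le\mu\le\min\{S,1-\nu\}$, there is $\kappa\in[0,1]$ with
$$S\,\frac{1+(k-1)\kappa}{k}=\min\{S,1-\nu\}.$$
For $j\in[k]$, define
$$a_j=\begin{cases}R_j&\text{if }V\le t,\\1&\text{if }V>t,\end{cases}\qquad b_j=\begin{cases}1&\text{if }V=1,\\c&\text{if }1<V\le t,\\V&\text{if }V>t,\ J=j,\\\kappa V&\text{if }V>t,\ J\ne j.\end{cases}$$
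These $2k$ functions lie between $0$ and $V$, and they equal $1$ on $\{V=1\}$. Also $\mathbb E[a_j]=1$ and
$$\mathbb E[b_j]=\nu+(1-\nu-S)_++\min\{S,1-\nu\}=1.$$

Let $\bar r$ be the average of the $2k$ functions, and add one more, $a_0=1+\eta(1-\bar r)$. Choose a rational $\eta>0$ so small that $a_0\ge0$ and that $1+\eta$ is at most $t$ and at most the least value of $V$ above $1$. Then $\mathbb E[a_0]=1$ and $a_0\le\min\{t,V\}$.

Give $a_0$ prior probability $1/(1+\eta)$, and give each other function prior probability $\eta/(2k(1+\eta))$. The weighted average is $(a_0+\eta\bar r)/(1+\eta)=1$, so (2) holds. At every outcome, either $a_J$ or $b_J$ equals $V$. Hence $L=V$.

Suppose that $t'=e^{\varepsilon_c(\delta)}>t$. Since $a_0,\dots,a_k\le t$, only the secrets corresponding to the $b_j$ can belong to $\mathcal X_{t'}$. Their maximum $M=\max_jb_j$ equals $V$ on $\{V>t\}$, equals $1$ on $\{V=1\}$, and equals $c\le1$ elsewhere. As $\mu<\delta$, the quantity $\delta\,\mathrm{CVaR}_\delta(M)$ is exactly the left side of (9). Lemma 1 now gives $t'\le t$, a contradiction. ∎

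## Appendix B: Optimality in Theorem 3

Fix $0<g_i<\gamma_i$. By Example 1 and Theorem 2(ii), for each $i$ there is a pair $(X_i',Y_i')$ with the following properties:

- its prior is rational;
- its envelope at $\delta_i$ is $\varepsilon_i$;
- its exponentiated leakage $L_i$ has the distribution (11) with parameters $e^{\varepsilon_i},g_i,\mu_i$.

Choose the $\mu_i$ small enough that $\sum_i\mu_i\le\delta$. Denote the likelihood ratios of pair $i$ by $r^{(i)}$.

We split the secrets into equiprobable symbols, in the spirit of the shattering construction in [5], and then shift them at random. By rationality, there are an integer $K$ and a surjection $\phi=(\phi_1,\dots,\phi_n):\mathbb Z_K\to\prod_i\mathcal X_i'$ that maps the uniform distribution to the product of the priors. Let $X$ and $Y_0$ be independent and uniform on $\mathbb Z_K$. In round $i$, run the $i$th mechanism on $\phi_i(X+Y_0)$ with fresh randomness.

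**The interaction has the required parameters.** The pairs $(\phi_i(X+Y_0),Y_i)$ are independent of each other and of $Y_0$. Given any history $H_{i-1}$, the $i$th pair therefore has the law of $(X_i',Y_i')$. The conditional likelihood ratio of $x$ is $r^{(i)}_{\phi_i(x+y_0)}$. As $x$ ranges over the posterior support, these functions range over all the likelihood ratios of pair $i$. By (3), the conditional envelope at $\delta_i$ is $\varepsilon_i$.

**The envelope of the transcript.** We have
$$r_x(y_0,\dots,y_n)=\prod_ir^{(i)}_{\phi_i(x+y_0)}(y_i).$$
Since $\phi$ is onto, there is $u(y_1,\dots,y_n)\in\mathbb Z_K$ whose image under $\phi$ maximizes every factor. Thus $L=\prod_iL_i$, and
$$\hat X=u(Y_1,\dots,Y_n)-Y_0$$
satisfies $r_{\hat X}=L$. This guess is uniform conditionally on $(Y_1,\dots,Y_n)$, so it is independent of $L$. By Lemma 2, $e^{\varepsilon_c(\delta)}=\mathrm{CVaR}_\delta(L)$.

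Finally, $L\ge\tau$, $\mathbb P\{L>\tau\}\le\sum_i\mu_i\le\delta$, and $\mathbb E[L]=\tau\prod_i(1+g_i)$. The equality case of (6) gives
$$e^{\varepsilon_c(\delta)}=\tau\Big(1+\frac{\prod_i(1+g_i)-1}{\delta}\Big).$$
Letting $g_i\uparrow\gamma_i$ completes the proof. ∎

## Appendix C: Proof of Theorem 6

By Fubini's theorem, for $P_X$-almost every $x$ we have $r_x\le L$ almost surely. So (3) gives $e^{\ell(z)}\mathbb E[u_z]\le\mathbb E[u_zL]$. Sum this over a maximizing set $\mathcal A$ in (4), and use $w=\delta\sum_{z\in\mathcal A}u_z/P_Z(\mathcal A)$ in (5). This shows $\bar\varepsilon_Z(\delta)\le\varepsilon^+(\delta)$, which proves the first inequality.

For the second, assume $\varepsilon=\varepsilon_c(\delta)<\infty$. Choose refining sequences of finite partitions that generate the Borel sets of $\mathcal X$ and $\mathcal Y$, and let $(X_m,Y_m)$ be the quantized pair. A post-processing $Z$ of $Y_m$ is also one of $Y$. It leaks no more about $X_m$ than about $X$, because $P_{Z|X_m}$ is an average of $P_{Z|X}$. The envelope of $(X_m,Y_m)$ at $\delta$ is therefore at most $\varepsilon$. By Lemma 4, its exponentiated leakage $L_m$ satisfies
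$$\mathbb E[(e^{-\varepsilon}L_m-1)_+]\le\delta.$$

Under $P_X\times P_Y$, the quantized density $r^{(m)}$ is the conditional expectation of $r$ given the product partition. By martingale convergence, $r^{(m)}\to r$ almost everywhere. Since $L_m(y)\ge r_x^{(m)}(y)$ almost everywhere, it follows that $\liminf_mL_m\ge L$ almost surely.

Fatou's lemma gives $\mathbb E[(e^{-\varepsilon}L-1)_+]\le\delta$. Then (6) with $s=e^\varepsilon$ yields $\varepsilon^+(\delta)\le\varepsilon+\log2$. The last claim follows from $\mathbb E[L]\le\mathrm{CVaR}_\delta(L)\le\mathbb E[L]/\delta$. ∎
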